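\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formal}{Theorem 1}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hist}{\mathcal{H}_0}
\newcommand{\fail}{\mathcal{F}}
\newcommand{\pool}[1]{\hat\mu_{#1}^{\mathrm{all}}}

\title{Algorithmic Monoculture and Abandoned Arms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decision-makers who always take the option that looks best can give up on the option that is best. Hedden and Raghavan prove that, in a two-armed bandit, dividing such decision-makers into isolated groups makes their combined evidence more likely to identify the better arm in the long run. We give a short, self-contained proof of their theorem. It uses two lemmas in place of twelve, and needs no lock-in times, no concentration inequality, and no law of the iterated logarithm. It also shows slightly more: almost surely, the combined evidence ends up misleading if and only if every group abandons the better arm.
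\end{abstract}

\section{Introduction}

When everyone consults the same algorithm, everyone inherits the same early mistakes. A good job candidate or a good restaurant that makes a poor first impression may never be tried again. This is one worry about \textit{algorithmic monoculture} \citep{kleinberg2021}. Would a \textit{polyculture} of separate algorithms, each learning from its own users, do better?

\citet{hedden2026} show that, in one precise sense, it would. They model monoculture as a single run of the greedy bandit algorithm, and polyculture as several runs that share only their initial data. Their Theorem 1 says that, over a long enough horizon, an observer who sees all the data is strictly less likely to misidentify the better arm under polyculture.\footnote{The single-run model is that of \citet{banihashem2023}, who give quantitative bounds on its chance of failure. For earlier work on the benefits of keeping myopic learners apart, see \citet{zollman2010} and especially \citet{immorlica2020}, who pool the data from parallel `focus groups.'}

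Their proof, the only one we know of, rests on twelve lemmas. It shows that each run locks in to an arm, splits the failure event four ways according to when and where the runs lock in, and bounds the pieces separately. Along the way it calls on the law of the iterated logarithm and a time-uniform deviation bound of Blackwell.

We show that much less is needed. In \S\ref{sec:abandonment} we explain the idea and say which parts of it come from earlier work. Appendix~\ref{app:proof} contains the complete proof, and can be read on its own.

\section{Abandonment}
\label{sec:abandonment}

Two arms give binary rewards with unknown means. There are $k$ groups, which begin with a common sample from each arm. From then on, each group pulls whichever arm has the higher average in its own records. Monoculture is the case $k=1$. An observer pools all the records, counting the common sample once, and \textit{fails} if the better arm does not have the strictly higher pooled average.

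\begin{theorem}[Informal]
\label{thm:main}
At every sufficiently long horizon, the observer is strictly less likely to fail with $k\ge2$ groups than with one.
\end{theorem}

Say that a group \textit{abandons} an arm if it pulls that arm only finitely often. We ask just one question about each arm: does every group abandon it? If not, the observer gets infinitely many samples of the arm and learns its mean. If so, we show that the observer ends up ranking it last. Hence the observer fails in the long run exactly when every group abandons the better arm. Given the common sample, if one group does so with probability $p$, all do so with probability $p^k$, which is smaller provided $0<p<1$.

The comparison of $p$ with $p^k$ is Hedden and Raghavan's. What we shorten is the route to it, which now has just two steps.

\subsection{Pooling}

If every group rejects an arm, must the observer reject it too? This is less obvious than it sounds, because a pooled average can exceed every group's average. Suppose an arm fails on both of its common trials, and two groups then each try it once and succeed. Both groups rate it $1/3$, but the observer rates it $1/2$.

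Greedy groups cannot end up this way. A greedy pull leaves the lower of a group's two estimates untouched, so the lower estimate never rises. It follows that \textit{a group's final estimate of an abandoned arm is the lowest estimate it has ever held of either arm}. This one fact gives both of the bounds we need. The final estimate is below the other arm's true mean, since a running average dips below its mean at some point. And it is no higher than the common initial estimate, so discarding duplicate copies of the common sample cannot lift the pooled average above all the groups' averages.\footnote{\citet{hedden2026} also use the monotonicity of the lower estimate and the dip below the mean. They obtain the dip from the law of the iterated logarithm; for us, the ruin of a gambler in a fair game is enough. Running minima are a familiar tool for index policies \citep{weber1992}, and \citet{zhou2026} use score minima to study absorption in a single greedy run. The general tendency of abandoned options to stay underrated is the `hot stove effect' of \citet{denrell2001}.}

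\subsection{Bad Luck}

It remains to see that either arm can be abandoned. This requires one arm to start badly while the other's average stays above some floor.\footnote{Events of this kind are standard in the analysis of the greedy algorithm \citep[e.g.,][]{bayati2020,banihashem2023}.} Hedden and Raghavan construct an explicit floor from a deviation bound. But any positive floor will do, and one comes for free: a sequence of positive numbers with a positive limit is bounded away from zero.

\section{Conclusion}

In this model, polyculture's advantage has a simple source. The pooled evidence comes out right so long as one group keeps pulling the better arm, and each group is another chance for that to happen. The proof identifies the limiting failure probability as $\EE[p^k]$, which Hedden and Raghavan obtain as an upper bound when $k\ge2$. So every additional group strictly lowers the limit. Like theirs, our argument is asymptotic, and does not say how long the horizon must be.

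\appendix
\section{One Greedy Run vs.\ Many}
\label{app:proof}

\paragraph*{Notation.}

Fix means $0<\mu_2<\mu_1<1$ and integers $N_0\ge1$ and $k\ge1$. For an arm $j\in\{1,2\}$, write $j'$ for the other arm. The common history $\hist$ contains $N_0$ Bernoulli$(\mu_j)$ samples of each arm $j$, with sum $S_j$. Each run $i\in\{1,\dots,k\}$ also has its own infinite sequence of Bernoulli$(\mu_j)$ rewards for arm $j$, which it reveals one pull at a time. All of these draws are independent. Let $Z_j^{(i)}(n)$ be the sum of the first $n$ rewards in that sequence. After pulling arm $j$ exactly $n\ge0$ times, run $i$ holds the \textit{estimate}
\[
  m_j^{(i)}(n)=\frac{S_j+Z_j^{(i)}(n)}{N_0+n}.
\]
At each step, a run pulls the arm with the higher current estimate, with ties going to arm 2.

Let $n_j^{(i)}(T)$ count run $i$'s pulls of arm $j$ up to horizon $T$. Each run may be given $T$ pulls, or the runs may share $T$ pulls in rotation; the proof is the same. The observer's pooled estimate is
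\[
  \pool{j}(T)=\frac{S_j+\sum_{i=1}^k Z_j^{(i)}\bigl(n_j^{(i)}(T)\bigr)}{N_0+\sum_{i=1}^k n_j^{(i)}(T)}.
\]

Besides bounded convergence, we use two textbook facts \citep[chs.~2 and 4]{durrett2019}. One is that a martingale bounded below by a constant converges almost surely to a finite limit. The other is the strong law of large numbers: almost surely, for all $i$ and $j$,
\begin{equation}
  \label{eq:slln}
  Z_j^{(i)}(n)=\mu_j n+o(n)\qquad\text{as }n\to\infty.
\end{equation}

\paragraph*{Key events.}

Failure with $k$ runs is the event $\fail_k(T)=\{\pool{2}(T)\ge\pool{1}(T)\}$. Thus Hedden and Raghavan's $\fail_{\mathrm{mono}}(T)$ is $\fail_1(T)$, and their $\fail_{\mathrm{poly}}(T)$ is $\fail_k(T)$ with $k\ge2$.

A run \textit{abandons} an arm if it pulls it only finitely often. No run can abandon both arms. Let $W_i$ be the event that run $i$ abandons arm 1. Given $\hist$, the $W_i$ are independent and have a common probability $p=p(\hist)$, which does not depend on $k$.

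\paragraph*{Statement and proof of Theorem~\ref{thm:main}.}

\begin{formal}[Formal]
For every $k\ge1$,
\[
  \lim_{T\to\infty}\PP(\fail_k(T))=\EE[p^k],
\]
and this limit is strictly decreasing in $k$. In particular, for every $k\ge2$ and all sufficiently large $T$,
\[
  \PP(\fail_{\mathrm{mono}}(T))>\PP(\fail_{\mathrm{poly}}(T)).
\]
\end{formal}

\begin{proof}
Work on the probability-one event where \eqref{eq:slln} and the conclusion of Lemma~\ref{lem:pool} below hold. If some run pulls arm $j$ infinitely often, then $\pool{j}(T)\to\mu_j$. Indeed, the denominator of $\pool{j}(T)$ tends to infinity, while each error $Z_j^{(i)}(n_j^{(i)}(T))-\mu_jn_j^{(i)}(T)$ is either eventually constant or, by \eqref{eq:slln}, $o(n_j^{(i)}(T))$. There are now two cases.
\begin{itemize}
  \item \textit{Some run does not abandon arm 1.} Then $\pool{1}(T)\to\mu_1$. Meanwhile $\pool{2}(T)$ tends to $\mu_2<\mu_1$, unless every run abandons arm 2, in which case it tends to a limit below $\mu_1$ by Lemma~\ref{lem:pool}. So the observer succeeds for all large $T$.
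  \item \textit{Every run abandons arm 1.} Then $\pool{2}(T)\to\mu_2$, while $\pool{1}(T)$ tends to a limit below $\mu_2$ by Lemma~\ref{lem:pool}. So the observer fails for all large $T$.
\end{itemize}
By bounded convergence,
\[
  \PP(\fail_k(T))\longrightarrow\PP(W_1\cap\dots\cap W_k)=\EE[p^k].
\]
Finally, $p^{k+1}\le p^k$, and by Lemma~\ref{lem:luck} this is strict on the event $\{S_1>0,\ S_2>0\}$, which has positive probability. Hence $\EE[p^{k+1}]<\EE[p^k]$.
\end{proof}

\begin{lemma}
\label{lem:pool}
Almost surely, if every run abandons arm $j$, then $\pool{j}(T)$ is eventually constant, with a value strictly below $\mu_{j'}$.
\end{lemma}

\begin{proof}
Fix $\hist$. First, almost surely, for every run $i$,
\begin{equation}
  \label{eq:dip}
  m_{j'}^{(i)}(n)<\mu_{j'}\quad\text{for some }n\ge0.
\end{equation}
This is gambler's ruin. The random walk $S_{j'}+Z_{j'}^{(i)}(n)-\mu_{j'}(N_0+n)$, stopped when it is first negative, is a martingale bounded below, so it converges almost surely. Until it stops, its steps have size at least $\min(\mu_{j'},1-\mu_{j'})>0$. So it must stop, which is \eqref{eq:dip}.

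Now suppose that each run $i$ pulls arm $j$ only $n_i<\infty$ times, with total reward $z_i$ and final estimate $c_i=(S_j+z_i)/(N_0+n_i)$. The minimum of a run's two estimates never increases, because it is attained by the arm that is not pulled. In run $i$ this minimum eventually equals $c_i$. So $c_i$ is at most every estimate that run $i$ ever holds. These include $S_j/N_0$ and, since arm $j'$ is pulled infinitely often, every $m_{j'}^{(i)}(n)$. By \eqref{eq:dip}, the number $c=\max_i c_i$ therefore satisfies
\[
  c\le S_j/N_0\qquad\text{and}\qquad c<\mu_{j'}.
\]

For each $i$ we have $S_j+z_i\le c(N_0+n_i)$, and hence, as $S_j\ge cN_0$, also $z_i\le cn_i$. Adding the first inequality for $i=1$ to the second for $i=2,\dots,k$ gives, for all large $T$,
\[
  \pool{j}(T)=\frac{S_j+\sum_i z_i}{N_0+\sum_i n_i}\le c<\mu_{j'}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:luck}
If $S_1>0$ and $S_2>0$, then $0<p<1$.
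\end{lemma}

\begin{proof}
Fix such an $\hist$, a run (whose superscript we drop), and either arm $j$. The numbers $m_{j'}(n)$ are positive and tend almost surely to $\mu_{j'}>0$, so their infimum is almost surely positive. Choose $\varepsilon>0$ such that the event $\{\inf_n m_{j'}(n)>\varepsilon\}$ has positive probability, and then choose $r$ with $S_j/(N_0+r)<\varepsilon$. Independently of that event, the first $r$ rewards of arm $j$ are all zero with probability $(1-\mu_j)^r>0$. When both happen, $m_j(r)$ is below every estimate of arm $j'$, so arm $j$ is pulled at most $r$ times.

Thus each arm is abandoned with positive probability. Taking $j=1$ gives $p>0$. Since no run abandons both arms, taking $j=2$ gives $p<1$.
\end{proof}

\end{document}
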